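# Learning from Non-Random Data outside Hilbert Spaces: A One-or-Infinity Law for Linear Recovery Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For approximability models in reproducing kernel Hilbert spaces, Foucart, Liao, Shahrampour, and Wang gave a linear learning formula that minimizes the worst-case error at every data vector. We show that this result has no counterpart, even up to a constant factor, for any other model of smooth multivariate functions. The models considered are compact in $C^1$ modulo a finite-dimensional space and have independent point values. They need not be convex or symmetric. For each non-Hilbertian model, we find evaluation points and finitely many data vectors such that, at distance $t$ from one of the points, the optimal prediction error is $o(t)$ while every affine predictor errs by at least $ct$. Two examples show that the result fails in one variable and fails under Hölder smoothness of any order below one. Exact optimality, in contrast, forces a Hilbertian model in these two situations as well.

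## I. Introduction

Suppose that a real-valued function $f_0$ on a connected open set $\Omega\subseteq\mathbb R^d$ is known through the values
$$y_i=f_0(x_i),\qquad i\in[1:m],$$
and through the assumption that it belongs to a model set $\mathcal K$. A prediction of $f_0(x)$ is judged by its *local* worst-case error, i.e., its largest error over the functions of $\mathcal K$ that match the data.

When $\mathcal K$ consists of the functions within distance $\epsilon$ of a subspace of a Hilbert space, an optimal prediction is known explicitly. Building on [2], Theorems 2 and 4 of [1] provide a formula that is linear in $y$ and locally optimal for every linear quantity of interest. The conclusion of [1] proposes moving on to overparametrized and nonlinear hypothesis classes. This raises the question of which models admit a linear formula that is optimal, or at least optimal up to a constant. Our results are the following:

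- For $d\ge2$ and $C^1$ models, the best such constant is $1$ for translates of the models of [1] and is infinite for all others (Theorem 1).
- For $d=1$, there are non-Hilbertian models of entire functions with constant arbitrarily close to $1$ (Theorem 2).
- For every $d$ and every $\alpha\in(0,1)$, there is a non-Hilbertian model of $\alpha$-Hölder functions with finite constant (Theorem 3).
- The constant $1$ characterizes Hilbertian models in every dimension, without differentiability (Theorem 4, in the appendix).

### A. Why local errors?

If the error is also maximized over $y$, an affine predictor is optimal for convex models in general [3]. The special status of Hilbert spaces therefore appears only at the local level. The ratio of an algorithm's local error to the optimal one was studied in [4] under the name *deviation*, in connection with minimum-norm interpolation. The linearity of minimum-norm interpolation was examined in [5]. Our lower bound does not go through interpolation, since the model need not come from a norm and the predictions need not come from a function in the model.

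### B. Earlier characterizations of ellipsoids.

The Blaschke–Kakutani theorem [6] recognizes ellipsoids from norm-one projections onto all planes, and its local version [7] uses an open set of planes. Point evaluations supply much less. On a finite set of points they correspond to coordinate subspaces only, and near-optimality provides no norm-one projection. Moreover, non-Hilbertian spaces on an interval can have linear minimum-norm interpolation [8].

We borrow three ideas. A topological obstruction can force a family of affinely equivalent bodies to have many symmetries, as in work on Banach's isometric subspace problem [9]. Our obstruction is Mairhuber's exchange of two points [10]. The appendix generates rotations from reflections, as in [11], [12]. The new ingredient is a transport equation showing that near-optimality freezes the affine shape of the convex hull of the possible data.

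## II. The Optimal Recovery Framework

This section fixes the terminology and reduces the problem to finite dimensions.

### A. The model set.

Throughout, $X=(x_1,\dots,x_m)$ is a tuple of distinct points and $L_Xf=(f(x_1),\dots,f(x_m))$. For $r\in\{0,1\}$, the space $C^r(\Omega)$ carries the topology of locally uniform convergence of derivatives up to order $r$.

A **$C^r$ model** is a set
$$\mathcal K=B+V,$$
where $B\subset C^r(\Omega)$ is compact and $V\subset C^r(\Omega)$ is a subspace of finite dimension $n\ge0$, such that no $L_X(\mathcal K)$ lies in an affine hyperplane of $\mathbb R^m$. The last condition corresponds to the independence of observations assumed in [1].

The model is **Hilbertian** if
$$\mathcal K=f_c+\{f\in\mathcal H:\operatorname{dist}_{\mathcal H}(f,V)\le1\}$$
for some function $f_c$ and some reproducing kernel Hilbert space (RKHS) $\mathcal H\supseteq V$. The parameter $\epsilon$ has been absorbed into the norm.

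### B. Worst-case errors.

Call $X$ *admissible* if $V\cap\ker L_X=\{0\}$. In this case, the set $\mathcal K_y=\{f\in\mathcal K:L_Xf=y\}$ is compact. For $x\in\Omega$, $y\in L_X(\mathcal K)$, and $z\in\mathbb R$, put
$$\operatorname{err}_x(y,z)=\max_{f\in\mathcal K_y}|f(x)-z|,\qquad \operatorname{rad}_x(y)=\min_{z\in\mathbb R}\operatorname{err}_x(y,z).$$

Let $\Lambda(\mathcal K)\in[1,\infty]$ be the infimum of the constants $\Lambda\ge1$ with the following property. For every admissible $X$ and every $x\in\Omega$, some affine map $R:\mathbb R^m\to\mathbb R$ satisfies
$$\operatorname{err}_x(y,R(y))\le\Lambda\operatorname{rad}_x(y)\qquad\text{for all }y\in L_X(\mathcal K).\tag{1}$$
The map $R$ may depend arbitrarily on $\mathcal K$, $X$, and $x$. Theorems 2 and 4 of [1], applied to the quantity of interest $f\mapsto f(x)$, say that $\Lambda(\mathcal K)=1$ for Hilbertian models.

### C. Recognizing Hilbertian models.

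Fix a tuple $X_0$ of $n$ points such that $L_{X_0}$ is bijective on $V$, and set
$$\Omega_0=\Omega\setminus X_0,\qquad \mathcal K_0=\{f\in\mathcal K:L_{X_0}f=0\}.$$
The set $\mathcal K_0$ is compact, since it is obtained by subtracting from each element of $B$ its interpolant in $V$. We also have $\mathcal K=\mathcal K_0+V$. For $X$ in $\Omega_0$, the set
$$C_X=\operatorname{conv}L_X(\mathcal K_0)$$
is compact and convex with nonempty interior. It depends continuously on $X$ in the Hausdorff metric, and its extreme points belong to $L_X(\mathcal K_0)$.

**Lemma 1.** *If every $C_X$ is an ellipsoid, then $\mathcal K$ is Hilbertian.*

**Proof.** Write $C_X=c_X+\{y:y^\top G_X^{-1}y\le1\}$ with $G_X$ positive definite. Deleting points projects $C_X$, which deletes the corresponding entries of $c_X$ and $G_X$. Hence there are a function $f_c$ and a positive definite kernel on $\Omega_0$ such that $c_X=L_Xf_c$ and the $G_X$ are the kernel matrices. Let $\mathcal H_0$ be the associated RKHS. By the standard description of its unit ball, $\|f-f_c\|_{\mathcal H_0}\le1$ if and only if $L_Xf\in C_X$ for all $X$.

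Every $f\in\mathcal K_0$ has this property. Conversely, let $f$ have it. Given $X$, append a point $x$ and change the last coordinate of $L_{(X,x)}f$ until the boundary of $C_{(X,x)}$ is reached. Boundary points of an ellipsoid are extreme, so some element of $\mathcal K_0$ agrees with $f$ on $X$. By compactness, some element of $\mathcal K_0$ agrees with $f$ on $\Omega_0$.

It remains to extend all functions by zero on $X_0$ and to take the orthogonal sum $\mathcal H=\mathcal H_0\oplus V$, with any inner product on $V$. ∎

Ellipsoids will be detected through their symmetries. The affine symmetries of a convex body form a compact group fixing its centroid. With the centroid as origin, they are orthogonal for a suitable inner product. If they include all rotations, the body is an ellipsoid. Below, $SO(W)$ denotes the rotations of a subspace $W$, extended by the identity on $W^\perp$.

**Lemma 2.** *Let $\dim W\ge2$ and let $\Pi$ be a plane meeting $W$ in a line. A closed group of orthogonal maps containing $SO(W)$ and $SO(\Pi)$ also contains $SO(W+\Pi)$.*

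**Proof.** Write $\Pi=\operatorname{span}\{u,v+v'\}$ with $u,v\in W$ and $0\ne v'\perp W$. The Lie algebra of the group contains $W\wedge W$ and $u\wedge(v+v')$, hence $u\wedge v'$. Conjugating by $SO(W)$ gives $W\wedge v'$. These elements span the Lie algebra of $SO(W+\Pi)$. ∎

## III. The Lower Bound

In this section, $d\ge2$ and $\mathcal K$ is a $C^1$ model. The starting point is that extremal values at $X$ typically determine derivatives at $X$.

Given $X$ in $\Omega_0$, an index $i$, and a unit vector $\theta$, call $y$ **rigid** if it is an exposed point of $C_X$ and $\partial_\theta f(x_i)$ takes a single value $s(y)$ over all $f\in\mathcal K_0$ with $L_Xf=y$. Call $X$ **tame** if, for every $i$ and $\theta$, the function $s$ is the restriction of an affine function to the rigid vectors.

### A. Moving one point.

**Lemma 3.** *Suppose that almost every $m$-tuple in $\Omega_0$ is tame. If $X$ and $X'$ are $m$-tuples differing only in their $i$th point, then an affine bijection altering only the $i$th coordinate maps $C_X$ onto $C_{X'}$.*

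**Proof.** Removing finitely many points does not disconnect $\Omega$, and the desired maps can be composed. We may therefore assume that $X$ and $X'$ are joined by tuples $X(t)$, $0\le t\le\tau$, whose $i$th point is $x_i+t\theta$. Suppose first that $X(t)$ is tame for almost every $t$.

The support function
$$h(t,a)=\max_{f\in\mathcal K_0}\langle a,L_{X(t)}f\rangle$$
of $C_{X(t)}$ is locally Lipschitz in $(t,a)$, hence differentiable almost everywhere. Consider a point of differentiability with $0<t<\tau$ and $a_i\neq0$. Then $y=\nabla_ah(t,a)$ is the point of $C_{X(t)}$ exposed by $a$. If $f\in\mathcal K_0$ and $L_{X(t)}f=y$, the nonnegative function $t'\mapsto h(t',a)-\langle a,L_{X(t')}f\rangle$ vanishes at $t$. Its derivative vanishes there too, so
$$\partial_th(t,a)=a_i\,\partial_\theta f(x_i+t\theta).$$
Thus $y$ is rigid. By tameness and Fubini's theorem, for almost every $t$ there is an affine function $\ell_t(y)=\langle w_t,y\rangle+b_t$ such that
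$$\partial_th(t,a)=a_i\,\ell_t(\nabla_ah(t,a))\qquad\text{for almost every }a.\tag{2}$$

We check that $(w_t,b_t)$ is bounded and measurable. As $a$ ranges over a set of full measure, the points $\nabla_ah(t,a)$ have closed convex hull $C_{X(t)}$. So (2) determines $\ell_t$, and $|\ell_t|$ is bounded on $C_{X(t)}$ by a common bound for the gradients of $\mathcal K_0$ along the segment. The bodies $C_{X(t)}$ are uniformly bounded and contain balls of a fixed radius, which gives boundedness. Measurability holds because $(w_t,b_t)$ is the unique solution of the normal equations for (2) in $L_2(\{|a|\le1\})$.

We can now define Lipschitz families of invertible matrices $A_t$ and vectors $c_t$ by
$$\dot A_t=e_iw_t^\top A_t,\qquad \dot c_t=\ell_t(c_t)e_i,\qquad A_0=I,\quad c_0=0.$$
The map $T_ty=A_ty+c_t$ alters only the $i$th coordinate. The support function of $T_t^{-1}(C_{X(t)})$ at a vector $a(0)$ equals
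$$h(t,a(t))-\langle a(t),c_t\rangle,\qquad a(t)=A_t^{-\top}a(0).\tag{3}$$
Each $A_t^{-\top}$ preserves null sets. Hence, for almost every $a(0)$, the function $h$ is differentiable and satisfies (2) at $(t,a(t))$ for almost every $t$. Since $\dot a=-a_iw_t$, the derivative of (3) is then
$$\partial_th-a_i\langle w_t,\nabla_ah\rangle+a_i\langle w_t,c_t\rangle-a_i\ell_t(c_t)=0.$$
The Lipschitz function (3) is therefore constant in $t$ for almost every $a(0)$, and by continuity for all $a(0)$. This proves $T_\tau(C_X)=C_{X'}$.

In general, Fubini's theorem gives vectors $\xi\to0$ in $\mathbb R^{dm}$ such that $X(t)+\xi$ is tame for almost every $t$. The resulting maps from $C_{X+\xi}$ onto $C_{X'+\xi}$ are bounded. Any limit of them alters only the $i$th coordinate and maps $C_X$ onto $C_{X'}$, so it is also bijective. ∎

### B. Exchanging two points.

**Lemma 4.** *Under the assumption of Lemma 3, for every $m$-tuple $X$ and all $i\ne j$, the body $C_X$ has infinitely many affine symmetries that alter only the coordinates $i$ and $j$.*

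**Proof.** Take $\{i,j\}=\{m-1,m\}$, let $Z$ consist of the other points, and suppose that the group $G$ of these symmetries is finite.

Let $\mathcal A$ be the space of affine functions on $\mathbb R^m$, normed by $\|p\|=\max_{C_X}|p|$, and let $\mathcal A_0=\operatorname{span}\{1,y_1,\dots,y_{m-2}\}$. The group $G$ acts isometrically on $\mathcal A$ by composition, so the distance between orbits is a metric $\rho$. Fix an open ball $U$ with closure in $\Omega_0\setminus Z$, and a common Lipschitz constant $M$ for $\mathcal K_0$ on $U$.

For distinct $x,x'\in U$, let $I(x,x')$ be the set of pairs $(p,q)\in\mathcal A^2$ for which
$$y\mapsto(y_1,\dots,y_{m-2},p(y),q(y))$$
maps $C_X$ onto $C_{(Z,x,x')}$. This set is nonempty by repeated use of Lemma 3, and it is a single $G$-orbit. Each of its pairs satisfies
$$\mathcal A_0+\operatorname{span}\{p,q\}=\mathcal A,\qquad \|p-q\|\le M|x-x'|.\tag{4}$$

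By Lemma 3, moving $x'$ does not change the orbit of first components, which we denote by $P(x)$. Likewise, the second components form an orbit $Q(x')$ independent of $x$. From (4), $\rho(P(x),Q(x'))\le M|x-x'|$. Taking $x'$ to be the midpoint of $x$ and $x''$ gives $\rho(P(x),P(x''))\le M|x-x''|$. Letting $x\to x'$ then gives $P=Q$.

Next, some $P(x_*)$ contains an element $p_*$ with trivial stabilizer. Indeed, fix $x$ and $p\in P(x)$, and take $(p,q)\in I(x,x_*)$ with $x_*$ close to $x$. Since $G$ is finite and $q$ is close to $p$, any element of $G$ fixing $q$ also fixes $p$. It fixes $\mathcal A_0$ pointwise too, so it is the identity by (4). Set $p_*=q$.

Choose $r>0$ such that distinct elements of $P(x_*)$ are more than $2r$ apart. Every orbit then has at most one element within distance $r$ of $p_*$. Let $U_*\subseteq U$ be a ball centered at $x_*$ of radius less than $r/(3M)$. For $x\in U_*$, the orbit $P(x)$ has an element $p_x$ within distance $r/3$ of $p_*$. If $x'\in U_*\setminus\{x\}$ and $(p_x,q)\in I(x,x')$, then $\|q-p_*\|\le r$ by (4), so $q=p_{x'}$.

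Consequently, (4) applies to $(p_x,p_{x'})$. The map $x\mapsto p_x$ is thus continuous, and the determinant of $(p_x,p_{x'})$ in the plane $\mathcal A/\mathcal A_0$ never vanishes for $x\neq x'$. This determinant changes sign when $x$ and $x'$ are exchanged. For $d\ge2$, however, the ordered pairs of distinct points of $U_*$ form a connected set, which is a contradiction. ∎

### C. Suboptimality of affine maps.

**Theorem 1.** *Let $d\ge2$ and let $\mathcal K$ be a non-Hilbertian $C^1$ model. There exist an admissible tuple $X$, a point $x_i$ of $X$, a unit vector $\theta$, data $y^1,\dots,y^N\in L_X(\mathcal K)$, and $c>0$ with the following property. For all small $t>0$, at $x=x_i+t\theta$,*
$$\max_k\operatorname{rad}_x(y^k)\le t\,\omega(t),\qquad \inf_{R\text{ affine}}\max_k\operatorname{err}_x(y^k,R(y^k))\ge ct,\tag{5}$$
*where $\omega(t)\to0$ is a common modulus of continuity for the gradients of $\mathcal K_0$ near $x_i$. In particular, every $C^1$ model in dimension $d\ge2$ satisfies*
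$$\Lambda(\mathcal K)=\begin{cases}1&\text{if }\mathcal K\text{ is Hilbertian},\\ \infty&\text{otherwise}.\end{cases}$$

**Proof.** By Lemma 1, some $C_Y\subset\mathbb R^m$ is not an ellipsoid, and necessarily $m\ge2$. Suppose that almost every $m$-tuple is tame. Use the centroid of $C_Y$ as origin, together with an invariant inner product. An orthogonal map altering only the coordinates $j$ and $j+1$ fixes the orthogonal complement of $\Pi_j=\operatorname{span}\{e_j,e_{j+1}\}$ pointwise. By Lemma 4, the symmetries of this kind form an infinite closed subgroup of $O(\Pi_j)$, so they include $SO(\Pi_j)$. Repeated use of Lemma 2 shows that $C_Y$ is invariant under all rotations, a contradiction.

Hence there is a tuple $X'$ that is not tame, say for the point $x_i$ and the direction $\theta$. Since $s$ has no affine extension, there are rigid vectors $z^1,\dots,z^N$ and coefficients $\lambda_k$ with
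$$\sum_k\lambda_k=0,\qquad\sum_k\lambda_kz^k=0,\qquad\sum_k|\lambda_k|=1,\qquad\sum_k\lambda_ks(z^k)=2c>0.$$
Put $X=(X_0,X')$ and $y^k=(0,z^k)$. Every $f\in\mathcal K_{y^k}$ belongs to $\mathcal K_0$ and satisfies
$$|f(x)-z^k_i-t\,s(z^k)|\le t\,\omega(t).\tag{6}$$
This gives the first inequality in (5).

Now pick $f_k\in\mathcal K_{y^k}$. An affine $R$ satisfies $\sum_k\lambda_kR(y^k)=0$, so (6) yields
$$\max_k|f_k(x)-R(y^k)|\ge\sum_k\lambda_kf_k(x)\ge2ct-t\,\omega(t).$$
The right-hand side is at least $ct$ for small $t$. Letting $t\to0$ rules out every finite constant in (1). ∎

**Remark.** The proof shows that the suitable tuples $X'$ do not form a null set, so the obstruction is not confined to degenerate designs. It also shows that $X$ can be taken with $n+2$ points as soon as one planar body $C_Y$ is not an ellipse.

## IV. Consequences for Supervised Learning

Theorem 1 covers least squares, kernel ridge and ridgeless regression, nearest neighbors, and local polynomial fitting, provided their parameters do not depend on $y$. We describe some models to which it applies, still with $d\ge2$.

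### A. Smoothness classes.

On a bounded smooth domain, the balls of $C^{1,\alpha}$, $0<\alpha\le1$, and of $W_p^r$, with $1<p<\infty$, $p\ne2$, and $r>1+d/p$, are non-Hilbertian $C^1$ models. For $C^{1,1}$, the two errors in (5) are $O(t^2)$ and at least $ct$. Affine predictors thus lose a full order of accuracy.

Suppose further that a non-Hilbertian $C^1$ model has the form $\{f:\operatorname{dist}_{\mathcal F}(f,V)\le\epsilon\}$ with $\mathcal F$ strictly convex. Then $\mathcal K_0$ is the ball of a strictly convex norm, so each exposed point $z^k$ determines $f_k$. The optimal error for *full recovery* at $y^k$ is zero. Yet, in any norm, every affine recovery map errs by at least $\|\sum_k\lambda_kf_k\|>0$ at some $y^k$.

### B. Bounded and nonlinear hypothesis classes.

Let $\mathcal H$ be the Gaussian RKHS. Its bounded, weakly closed subsets with nonempty interior are $C^1$ models.

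One way to handle overparametrization is to use the model
$$\{f:\operatorname{dist}(f,W)\le\epsilon,\ \|f\|\le\kappa\},$$
where $W\neq\{0\}$ is finite-dimensional and $\kappa>\epsilon$. Its boundary in $\mathcal H$ contains segments, so it is not Hilbertian and $\Lambda=\infty$.

The same holds for $\{f:\operatorname{dist}(f,\Sigma)\le\epsilon\}$ whenever $\Sigma\subset\mathcal H$ is a compact hypothesis class with more than one element. Indeed, if this model were Hilbertian, its support function would satisfy
$$\max_{g\in\Sigma}\langle g-f_c,u\rangle+\epsilon\|u\|=\sqrt{q(u)}$$
for a bounded quadratic form $q$. For an orthonormal sequence $(v_j)$, compactness of $\Sigma$ gives $q(v_j)\to\epsilon^2$. Replacing $u$ by $u+\tau v_j$ and letting $j\to\infty$ yields
$$\max_{g\in\Sigma}\langle g-f_c,u\rangle=\sqrt{q(u)+\epsilon^2\tau^2}-\epsilon\sqrt{\|u\|^2+\tau^2}.$$
Letting $\tau\to\infty$ forces $\Sigma=\{f_c\}$.

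## V. Sharpness of the Assumptions

### A. Functions of one variable.

On an interval, two points cannot be exchanged without colliding. The lower bound fails there, even for entire functions.

**Theorem 2.** *Let $\Omega=(0,1)$ and $\delta>0$. For large $\gamma$, the set*
$$\mathcal K=\Big\{f\text{ real entire}:\ \|f\|:=\sum_{k\ge0}\gamma^k|f^{(k)}(0)|\le1\Big\}$$
*is a non-Hilbertian $C^1$ model, and polynomial interpolation satisfies (1) with $\Lambda=1+\delta$ for all $X$ and $x$.*

**Proof.** The set $\mathcal K$ is the image of the unit ball of $\ell_1$ under $(t_k)\mapsto\sum_kt_kx^k/(\gamma^kk!)$. These monomials tend to zero in $C^1[0,1]$, so $\mathcal K$ is compact. It contains a multiple of every polynomial, so it is a model. It is not Hilbertian because its norm is isometric to that of $\ell_1$.

Take $\gamma\ge2$ and set $\eta=e^{1/\gamma}-1<1$. Let $u$ have finite norm and vanish at the $m$ points of $X$, and put
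$$\sigma(u)=\sum_{k\ge m}\gamma^k|u^{(k)}(0)|.$$
The Taylor series gives $\max_{[0,1]}|u^{(m)}|\le\gamma^{-m}\sigma(u)$. For $k<m$, Rolle's theorem provides $m-k$ zeros of $u^{(k)}$ in $(0,1)$. The interpolation error formula then gives $|u^{(k)}(0)|\le\gamma^{-m}\sigma(u)/(m-k)!$. Summing, we obtain
$$\sum_{k<m}\gamma^k|u^{(k)}(0)|\le\eta\,\sigma(u).$$

Let $p$ be the polynomial of degree less than $m$ interpolating $y\in L_X(\mathcal K)$. The last inequality implies
$$(1-\eta)\sigma(u)\le\|p+u\|-\|p\|\le(1+\eta)\sigma(u).$$
Thus $\Delta=1-\|p\|$ is nonnegative, and the symmetric set $S=\{u:L_Xu=0,\ \sigma(u)\le1\}$ satisfies
$$\frac{\Delta}{1+\eta}S\subseteq\mathcal K_y-p\subseteq\frac{\Delta}{1-\eta}S.$$
It follows that $\operatorname{err}_x(y,p(x))\le\frac{1+\eta}{1-\eta}\operatorname{rad}_x(y)$. The factor tends to $1$ as $\gamma\to\infty$. ∎

The same inclusions give this factor for every linear quantity of interest.

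### B. Functions of low smoothness.

Below smoothness one, extremal data can leave a fixed fraction of the uncertainty unresolved at every scale.

**Theorem 3.** *Let $\Omega=(0,1)^d$, $d\ge1$, and $0<\alpha<1$. There is a symmetric, convex, non-Hilbertian $C^0$ model of uniformly $\alpha$-Hölder functions for which nearest-neighbor prediction satisfies (1) with a constant depending only on $d$ and $\alpha$.*

**Proof.** Distances are measured in $\ell_\infty$. For $j\ge0$ and $z\in2^{-j}\mathbb Z^d\cap[0,1]^d$, define
$$\psi_{j,z}(x)=2^{-j\alpha}(1-2^j|x-z|)_+,\qquad \mathcal K=\Big\{\sum_{j,z}t_{j,z}\psi_{j,z}:|t_{j,z}|\le1\Big\}.$$
At most $2^d$ functions of each level are nonzero at a given point. The series therefore converge uniformly in $x$ and in the coefficients, so $\mathcal K$ is compact. It is a model because the $\psi_{j,z}$ separate any point from finitely many others. Every $f\in\mathcal K$ satisfies
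$$|f(x)-f(x')|\le2^{d+1}\sum_j2^{-j\alpha}\min\{1,2^j|x-x'|\}\le A|x-x'|^\alpha$$
with $A=A(d,\alpha)$. The nearest-neighbor error is thus at most $A\delta^\alpha$, where $\delta=\operatorname{dist}(x,X)$.

If $\delta>0$, choose $j$ with $\delta/4<2^{-j}\le\delta/2$ and a grid point $z$ with $|x-z|\le2^{-j-1}$. Then $\psi_{j,z}$ vanishes on $X$, so its coefficient can be set to $1$ or $-1$ without changing the data. For every $y\in L_X(\mathcal K)$, we get
$$\operatorname{rad}_x(y)\ge\psi_{j,z}(x)\ge\delta^\alpha/8.$$
Hence (1) holds with $\Lambda=8A$.

Finally, in a bounded Hilbertian model, $f\mapsto f(x_1)$ has a unique maximizer, whose datum has radius zero at every $x$. The last inequality excludes this. ∎

## VI. Conclusion

Among $C^1$ models in two or more variables, the linear formula of [1] already covers, up to translation, every case in which an affine predictor is locally optimal within a constant factor. Both the dimension and the smoothness exponent in this statement are sharp. Questions left open include:

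1. the borderline case of uniformly Lipschitz models for $d\ge2$;
2. whether rough non-Hilbertian models in dimension $d\geq2$ can have $\Lambda$ close to $1$;
3. the classification of univariate models with $\Lambda<\infty$.

## Appendix

We show here that the constants in Theorems 2 and 3 cannot be lowered to $1$ by any choice of non-Hilbertian model.

**Theorem 4.** *For every $d\ge1$, a $C^0$ model with $\Lambda(\mathcal K)=1$ is Hilbertian.*

**Proof.** For fixed $X$ and $x$, the affine maps satisfying (1) with $\Lambda\le2$ form a compact set. So (1) is attained with $\Lambda=1$, which means that the midpoint of the extreme values of $f(x)$ over $\mathcal K_y$ is affine in $y$.

Fix $X$ in $\Omega_0$. By Lemma 1, it suffices to show that $C_X$ is an ellipsoid. Perturb $X_0$ into an admissible tuple $X_1$ disjoint from it. Let $\Gamma\subset\Omega$ be a nonconstant polygonal path through $X_0\cup X_1\cup X$, and consider finite sets $Y$ with $X_0\cup X_1\cup X\subseteq Y\subset\Gamma$. Put $D=\operatorname{conv}(\mathcal K-\mathcal K)$. Any subset of $D$ that is bounded on $X_0$ is bounded and equicontinuous on $\Gamma$.

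*Reflections.* Removing any point $x_i$ from $Y$ leaves an admissible set. With $R_i$ the corresponding midpoint predictor, the affine involution
$$y\mapsto y+2\big(R_i((y_j)_{j\ne i})-y_i\big)e_i$$
exchanges the two endpoints of $L_Y(\mathcal K)$ on each line parallel to $e_i$. It therefore preserves $\operatorname{conv}L_Y(\mathcal K)$, and its linear part $S_i$ preserves $L_Y(D)$ and $L_Y(V)$.

In $E=\mathbb R^Y/L_Y(V)$, the set $\operatorname{conv}L_Y(\mathcal K)$ becomes a convex body $C$ affinely equivalent to $C_{Y\setminus X_0}$. Let $G$ be the group of linear parts of its symmetries, with an invariant inner product. Then $S_i$ induces the orthogonal reflection along the nonzero class $\bar e_i$. We will choose $Y$ so that $G\supseteq SO(E)$. Then $C$ is an ellipsoid, and so is its affine image $C_X$.

*No orthogonal splitting.* By compactness, there are $c>0$ and finitely many $f_l\in D$ with $\max_l|f_l|\ge c$ on $\Gamma$. Choose $\delta>0$ so that every $g\in D$ with $|g|\le\max_l|f_l|$ on $X_0$ varies by less than $c$ between points of $\Gamma$ at distance at most $\delta$. Let $Y$ be $\delta/2$-dense in $\Gamma$.

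Suppose that its indices split into nonempty sets $I,J$ with $\bar e_i\perp\bar e_j$ for all $i\in I$ and $j\in J$. Averaging the closed group generated by the reflections with indices in $I$ gives the orthogonal projection onto $\operatorname{span}\{\bar e_j:j\in J\}$. This projection therefore preserves $C-C$. Equivalently, setting the coordinates in $I$ to zero preserves $L_Y(D)$.

Since $\Gamma$ is connected, there are $i\in I$ and $j\in J$ with $|x_i-x_j|\le\delta$. Choose $l$ with $|f_l(x_j)|\ge c$. Some $g\in D$ then vanishes at the points indexed by $I$ and equals $f_l$ at those indexed by $J$. This contradicts the choice of $\delta$, so no such splitting exists.

*One plane of rotations.* Fix a $\delta/2$-dense set $Z$ as above and a segment in $\Gamma\setminus Z$ with endpoint $x$. Take $Y=Z\cup\{x,x'\}$, with $x'\neq x$ on the segment. The planar convex body
$$F(x')=\{(f(x),f(x')):f\in D,\ f|_Z=0\}$$
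contains the origin in its interior and varies continuously with $x'$. The reflections associated with $x$ and $x'$ preserve it, and have the form
$$(u,v)\mapsto(2wv-u,v),\qquad(u,v)\mapsto(u,2w'u-v).$$
The numbers $w,w'$ are determined by midpoints of chords, so they are continuous in $x'$.

As $x'\to x$, the quantity $|u-v|$ tends to zero uniformly on $F(x')$. Reflecting $(f(x),f(x'))$ for a fixed $f$ with $f(x)\neq0$ shows that $w,w'\to1$. The product of the two reflections is a nontrivial rotation, whose angle $\varphi$ satisfies $2\cos\varphi=4ww'-2$. This quantity is continuous, is less than $2$, and tends to $2$. We can therefore choose $x'$ with $\varphi/\pi$ irrational. Then $G\supseteq SO(W)$ for $W=\operatorname{span}\{\bar e_x,\bar e_{x'}\}$, which is a plane because $Z$ is admissible.

*All rotations.* Suppose that $G\supseteq SO(W)$, where $W\ne E$ is spanned by some of the $\bar e_i$ and $\dim W\ge2$. As there is no orthogonal splitting, some $\bar e_j$ is neither in $W$ nor orthogonal to $W$. Choose $0\neq u\in W$ orthogonal to $\bar e_j$, and $v\in W$ not orthogonal to $\bar e_j$. Conjugation by $S_j$ shows that $G$ contains $SO(\operatorname{span}\{u,S_jv\})$. By Lemma 2, it contains $SO(W+\mathbb R\bar e_j)$. After finitely many such steps, $G\supseteq SO(E)$. ∎
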